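\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand\E{\mathbb{E}}
\renewcommand\P{\mathbb{P}}
\newcommand\per{\operatorname{per}}
\newcommand\Var{\operatorname{Var}}
\newcommand\Bin{\operatorname{Binom}}
\newcommand\dr{\mathrm{dr}}
\newcommand\sub{\mathrm{ss}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\begin{center}
{\huge Extending Permanental Graphs}\\[1em]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The permanental graph model (PGM) of Xiang and McCullagh gives a directed graph $G$ on $n$ vertices probability proportional to $\beta^{\#G}\per_\alpha(G)$. They proved that no sequence of PGMs is consistent under delete-and-repair or under subselection. This note removes the requirement that the other terms of the sequence be PGMs: for $n\ge14$ and all $\alpha,\beta>0$, the PGM belongs to no exchangeable consistent sequence of any form. For bounded $\alpha$, it is also determined exactly when the total variation distance from the PGM to the marginals of such sequences tends to zero and when it tends to one. It tends to one for delete-and-repair if and only if $n^{-3/2}\ll\beta\ll n^2$, and for subselection if and only if $\beta\ll n^{-1/2}$. For delete-and-repair the thresholds are found for every number of added vertices. In particular, when $n^{-1}\ll\beta\ll n^2$ the PGM is asymptotically singular to the projection of every exchangeable law on $n+1$ vertices.
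\end{abstract}

\section{Introduction}

A law for a network on $n$ units can describe a sample from a larger population only if it is the projection of a law on that population. The usual projection is subselection, which keeps the edges among the sampled units. For permutations, the natural projection removes an element from its cycle and closes the gap \cite{kov,pitman}. Xiang and McCullagh \cite{xm} studied the version of this operation for directed graphs, called delete-and-repair. They introduced the permanental graph model and showed that no sequence of such models is consistent under either projection \cite[Proposition 5]{xm}.

That result, like those of Shalizi and Rinaldo \cite{sr} for exponential random graphs, compares members of one family with each other. It leaves open whether a PGM is the projection of an exchangeable law outside the family, and whether the inconsistency is large enough to be seen in data. The following calculation indicates that it can be large.

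\begin{proof}[Calculation]
A PGM with $\beta=1/n$ is a random permutation together with independent edges of probability $p\sim1/n$. Its expected number of all-ones $4\times4$ submatrices is at most $n^8p^{12}\to0$. Yet with probability bounded away from zero, a given vertex has four in-neighbours and four out-neighbours. Deleting that vertex and repairing creates such a submatrix.
\end{proof}

This note treats all exchangeable extensions. We show that an exact infinite extension never exists once $n\ge14$, and we find the parameter ranges in which an approximate one does.

Extendibility under subselection is studied in \cite{lrs,va}. Our exact result rests on a positivity property of infinitely exchangeable structures that is familiar in that setting \cite{lrs,ls}. The scale $n^{-1/2}$ is known as the threshold for distinguishing a planted matching from the Erd\H{o}s--R\'enyi graph of equal density. It is implicit in Janson \cite{janson} and is established by Wee and Mao \cite{wm} and by Addario-Berry, Angel, Lugosi, R\'acz and Schramm \cite{aalrs}. For subselection we borrow the second moment method of \cite{aalrs} and the wedge statistic of \cite{aalrs,wm}. The new point there is that the single Erd\H{o}s--R\'enyi null is replaced by all infinitely exchangeable graphs. For delete-and-repair we know of no earlier result on the PGM beyond \cite{xm}. The proofs are collected in Section \ref{proofs}.

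\section{Extensions of Permanental Graphs}

An $n$-graph is a Boolean $n\times n$ matrix, identified with its set of directed edges; loops are allowed. For $\alpha,\beta>0$, the law $\mathrm{PGM}_n(\alpha,\beta)$ is
\[
P_n(G)\propto\beta^{\#G}\per_\alpha(G),\qquad
\per_\alpha(G)=\sum_{\sigma\subset G}\alpha^{\#\sigma}.
\]
Here $\#G$ counts edges, the sum is over permutations contained in $G$, and $\#\sigma$ counts cycles. Throughout,
\[
p=\frac{\beta}{1+\beta},\qquad q=1-p,\qquad d=np.
\]
Let $\sigma$ be an Ewens permutation, with probability proportional to $\alpha^{\#\sigma}$, and let $X$ be an independent matrix of independent Bernoulli$(p)$ entries. Given $\sigma\subset G$, the chance that $\sigma\vee X=G$ is $p^{\#G-n}q^{n^2-\#G}\propto\beta^{\#G}$. Hence
\begin{equation}\label{rep}
\sigma\vee X\sim P_n .
\end{equation}

\subsection{Two Notions of Extendibility}

\begin{definition}
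Let $D$ be a set of vertices of $G$. Subselection removes the rows and columns in $D$. Delete-and-repair produces the graph $G/D$ on the remaining vertices, in which $i\to j$ when $G$ has a \emph{$D$-walk} from $i$ to $j$. A $D$-walk is a directed walk of positive length whose interior vertices all lie in $D$.
\end{definition}

For one vertex, $(G/u)_{ij}=G_{ij}\vee(G_{iu}\wedge G_{uj})$ is the operation of \cite{xm}. For disjoint sets, $(G/D)/E=G/(D\cup E)$. A law is exchangeable if it is invariant under relabelling the vertices. A sequence $(Q_N)$ of laws on $N$-graphs is consistent if removing vertex $N+1$ carries $Q_{N+1}$ to $Q_N$ for every $N$.

\begin{definition}
Let $\bullet$ be $\dr$ or $\sub$. For finite $t\ge1$, let $\mathcal E^\bullet_{n,t}$ be the set of projections to $[n]$ of exchangeable laws on $(n+t)$-graphs. Let $\mathcal E^\bullet_{n,\infty}$ be the set of $n$th terms of exchangeable consistent sequences. Put
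\[
\Delta^\bullet_{n,t}=\min_{Q\in\mathcal E^\bullet_{n,t}}\|P_n-Q\|,\qquad
\|P-Q\|=\max_A|P(A)-Q(A)|.
\]
\end{definition}

For finite $t$ these sets are compact and decrease with $t$. A diagonal argument shows that their intersection is $\mathcal E^\bullet_{n,\infty}$. Thus $\Delta^\bullet_{n,t}$ increases to $\Delta^\bullet_{n,\infty}$ as $t\to\infty$.

\subsection{A Stronger Negative Result}

\begin{theorem}\label{exact}
For all $\alpha,\beta>0$, the law $\mathrm{PGM}_n(\alpha,\beta)$ lies outside $\mathcal E^\dr_{n,\infty}$ if $n\ge14$, and outside $\mathcal E^\sub_{n,\infty}$ if $n\ge3$.
\end{theorem}

This contains \cite[Proposition 5]{xm}, because a consistent sequence of PGMs would extend its own fourteenth term. The main result measures the size of the failure.

\begin{theorem}\label{main}
Let $\alpha_n>0$ be bounded, and let $\beta_n>0$ and $t_n\in\{1,2,\dots,\infty\}$ be arbitrary. Put
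\[
\Lambda_n=\min\Big\{\min(t_n,n)\,n^2\beta_n^2,\ \frac{n^2}{\beta_n}\Big\}.
\]
Then
\[
\Delta^\dr_{n,t_n}\to0\iff\Lambda_n\to0,\qquad\quad
\Delta^\dr_{n,t_n}\to1\iff\Lambda_n\to\infty .
\]
\end{theorem}

For fixed $\beta$, one added vertex already forces the distance to one. In the sparse case $\beta=c/n$, the distance never tends to zero, and it tends to one exactly when $t_n\to\infty$.

\begin{proof}[Proof sketch]
In the sparse range, the obstruction comes from vertices with two incoming and two outgoing edges. A set of $t$ vertices contains on the order of $td^2$ of them, and deleting one leaves an all-ones $2\times2$ submatrix. Suppose that $G/D_1$, $G/D_2$ and $G/D_3$ all look like PGMs, for disjoint $t$-sets $D_a$. A new submatrix of $G/(D_1\cup D_2)$ is then caused by a vertex of $D_2$ and, taking the deletions in the other order, by a vertex of $D_1$. These two vertices have two common in-neighbours in $G/D_3$, which is very unlikely in a PGM. Denser graphs are handled by counting one-vertex deletions. In the other direction, a P\'olya urn calculation shows that when $\min(t,n)d^2\to0$, a larger PGM is an approximate extension.
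\end{proof}

\begin{theorem}\label{ss}
Let $\alpha_n>0$ be bounded. Then
\[
\Delta^\sub_{n,\infty}\to0\iff\beta_n\sqrt n\to\infty,\qquad\quad
\Delta^\sub_{n,\infty}\to1\iff\beta_n\sqrt n\to0 .
\]
\end{theorem}

The two theorems give the following limits, where $a\ll b$ means $a/b\to0$.
\[
\begin{array}{c|cccc}
&\beta\ll n^{-3/2}&n^{-3/2}\ll\beta\ll n^{-1/2}&n^{-1/2}\ll\beta\ll n^2&n^2\ll\beta\\ \hline
\Delta^\dr_{n,\infty}&0&1&1&0\\
\Delta^\sub_{n,\infty}&1&1&0&0
\end{array}
\]
In these statements the approximating consistent sequence may depend on $n$. Part (i) below gives a single sequence that is sparse, exchangeable and consistent, the combination sought in \cite{xm}. Part (ii) answers the question in \cite{xm} about distinguishing the PGM from an Erd\H{o}s--R\'enyi graph. It is the counterpart for Ewens permutations of \cite[Theorem 2.8]{wm}.

\begin{corollary}\label{cor}
Fix $\alpha>0$.
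\begin{enumerate}
\item[(i)] Fix $m>0$ and let $\beta_n=e^{m/n^2}-1$. There is an exchangeable delete-and-repair consistent sequence $(Q_n)$, with at most $n+m+m^2$ edges on average, such that $\|P_n-Q_n\|=O(1/n)$.
\item[(ii)] For fixed $\beta$, the distance between $P_n$ and the law of $X$ tends to $2\Phi\big(1/(2\sqrt\beta)\big)-1$, where $\Phi$ is the standard normal distribution function.
\end{enumerate}
\end{corollary}

\section{Conclusion}

The inconsistency of the PGM cannot be cured by choosing other laws for the larger graphs. For $n^{-3/2}\ll\beta\ll n^{-1/2}$ and bounded $\alpha$, it cannot be cured even approximately, under either projection. Some questions remain. What is the least number that can replace $14$ in Theorem \ref{exact}? How do the thresholds move when $\alpha_n\to\infty$? What is the analogue of Theorem \ref{ss} for finite $t$?

\section{Proofs}\label{proofs}

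We use (\ref{rep}) throughout. The constants $c,C>0$, and those implicit in $O(\cdot)$, depend only on the bounds assumed in the case at hand. If $F$ is a set of $k$ edges in distinct rows and distinct columns, containing $c(F)$ cycles, then
\begin{equation}\label{ewens}
\P(F\subset\sigma)=\frac{\alpha^{c(F)}}{(\alpha+n-1)\cdots(\alpha+n-k)} .
\end{equation}
Indeed, the permutations containing $F$ correspond to the permutations of its $n-k$ paths, isolated vertices included. Write $\nu=\alpha+n-1$.

\begin{proof}[Proof of Theorem \ref{exact}]
Suppose first that $P_n\in\mathcal E^\sub_{n,\infty}$ with $n\ge3$. The event $G_{11}=G_{13}=0$ has positive probability. Given $G_{11}=0$, the sequence $(G_{1j})_{j\ge2}$ is infinitely exchangeable. By de Finetti's theorem, $G_{11}=\dots=G_{1n}=0$ has positive probability. This is impossible for a graph containing a permutation.

Now suppose that $P_n\in\mathcal E^\dr_{n,\infty}$ with $n\ge14$. Realize the consistent sequence on one probability space, and write $G_S$ for the projection to a finite set $S$. Fix a finite set $T$ and disjoint ordered blocks $B_1,B_2,\dots$ of equal size outside $T$. Applying one real function to each $G_{T\cup B_i}$ gives an infinite exchangeable sequence $(f_i)$. Since $\Var(f_1+\dots+f_k)\ge0$ for all $k$,
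\begin{equation}\label{psd}
\E f_1f_2\ge(\E f_1)^2 .
\end{equation}

\emph{The case $\beta\le10$.} Take $T=[n-2]$ and $V=[11]$. For $k\notin T$, let $A_k$ be the event that $G_{T\cup\{k\}}$ contains $V\times V$ and has no edge from $k$ into $V$. The event $A_{n-1}$ occurs if $G_{[n]}$ has all $22$ edges between $n$ and $V$, and no edge from $n-1$ into $V\cup\{n\}$. So
\[
\P(A_{n-1})\ge p^{22}q^{12}\,\frac{\nu-12}{\nu}.
\]
On $A_{n-1}\cap A_n$, the graph $G_{[n]}$ has no edge from $\{n-1,n\}$ into $V$, and therefore contains $V\times V$ before any repair. At most $11$ of these $121$ edges belong to $\sigma$. By (\ref{ewens}),
\[
\P(A_{n-1}\cap A_n)\le p^{110}q^{22}\Big(1-\frac{22}{\nu}+\frac{110}{\nu(\nu-1)}\Big)
=p^{110}q^{22}\,\frac{(\nu-11)(\nu-12)}{\nu(\nu-1)} .
\]
As $\nu>13$, (\ref{psd}) gives $q^2\le\frac{13}{6}p^{66}$. But $q^2\ge1/121$ and $p^{66}\le(10/11)^{66}<1/500$, a contradiction.

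\emph{The case $\beta>10$.} Take $T=[n-6]$. Choose six vertices $u_1,u_2,u_3,v_1,v_2,v_3$ in $T$, and let $T_0$ be the rest of $T$. Say that $x$ reaches $y$ if there is a directed walk, possibly of length zero, from $x$ to $y$. Delete-and-repair does not change this relation among the retained vertices. For a triple $B=(b_1,b_2,b_3)$ outside $T$, let $U_B$ be the event that in $G_{T\cup B}$:
\begin{itemize}
\item no vertex of $T_0$ reaches, or is reached by, a vertex outside $T_0$;
\item every $u_i$ reaches every $v_j$, and no other relation holds between two of these six vertices;
\item $b_i$ and $u_i$ reach each other, for each $i$.
\end{itemize}
Define $V_B$ in the same way with $v_i$ in the last condition. Split $[n]\setminus T$ into triples $B,B'$. Applying (\ref{psd}) to $\mathbf 1_{U_B}-\mathbf 1_{V_B}$ gives
\begin{equation}\label{uv}
2\,\P(U_B\cap V_{B'})\le\P(U_B\cap U_{B'})+\P(V_B\cap V_{B'}).
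\end{equation}
In all three events no edge joins $T_0$ to the other twelve vertices. The weight $\beta^{\#G}\per_\alpha(G)$ therefore factorizes, and the sum over graphs on $T_0$ cancels. Each event fixes the reachability relation on the twelve vertices.

For $U_B\cap V_{B'}$ this relation has six classes of size two and $24+36=60$ ordered pairs. The graph equal to the relation has weight $\beta^{60}\alpha^6(\alpha+1)^6$. For either event on the right of (\ref{uv}), the classes have sizes $3,3,3,1,1,1$ and there are $27+3+27=57$ pairs. The subgraphs of that relation have total weight $\beta^{12}(1+\beta)^{45}\alpha^6(\alpha+1)^3(\alpha+2)^3$. Hence
\[
\beta^3\le\Big(\frac{\alpha+2}{\alpha+1}\Big)^3\Big(1+\frac1\beta\Big)^{45}<8\cdot73,
\]
contradicting $\beta>10$.
\end{proof}

Theorem \ref{main} needs four lemmas. The first constructs an extension.

\begin{lemma}\label{upper}
Let $t$ be finite, and put $N=n+t$, $\theta=t/N$ and $m=n^2\log(1+\beta)$. Let $Q$ be the delete-and-repair projection to $[n]$ of $\mathrm{PGM}_N(\alpha,e^{m/N^2}-1)$. Let $M$ be Poisson with mean $m$, let $L=2M$, and given $L$ let $r\sim\Bin(L,\theta)$. Then, with $0^0=1$,
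\[
1-\|P_n-Q\|\ge\E(1-Y)_+^r,\qquad\text{where } Y=\frac{(r-1)_+}{t}+\frac{2L+\alpha}{n}.
\]
Moreover $\E Y\le(6m+\alpha)/n$ and $\|P_n-Q\|\le\E[rY]\le C\theta(m^2+m)/n$.
\end{lemma}

\begin{proof}
By Poisson splitting, $P_n$ is the law of
\begin{equation}\label{poisson}
\sigma\cup\{(y_{2l-1},\sigma(y_{2l})):l\le M\},
\end{equation}
where the $y_j$ are independent and uniform on $[n]$. Attach to this an independent set $R\subset[L]$, containing each index independently with probability $\theta$. This is the first law of $(\sigma,M,R,y)$.

Build the PGM $G$ on $[N]$ in the same way, from an Ewens permutation $\sigma'$ and uniform points $x_1,\dots,x_L$ of $[N]$. Let $D=[N]\setminus[n]$. Let $\rho(x)$ be the first of $x,\sigma'^{-1}(x),\sigma'^{-2}(x),\dots$ to lie in $[n]$, or $\dagger$ if there is none. The second law is obtained by setting
\[
\sigma=\sigma'/D,\qquad R=\{j:x_j\in D\},\qquad y_j=\rho(x_j).
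\]
In the Chinese restaurant construction \cite[Section 3.1]{pitman}, each new element is inserted after any given earlier element with weight $1$, or starts a cycle with weight $\alpha$. So $\sigma$ is an Ewens permutation. Given $\sigma$, the sequence $\rho(n+1),\dots,\rho(N)$ is drawn from a P\'olya urn with initial weight $1$ on each point of $[n]$ and $\alpha$ on $\dagger$. In particular it is exchangeable.

Call an outcome \emph{clean} if each $y_j$ with $j\in R$ lies in $[n]$ and differs from all other $y_i$. On a clean outcome, $G/D$ equals (\ref{poisson}). To see this, note that the $D$-walks using no added edge give $\sigma$, and the one using only the $l$th added edge gives $(y_{2l-1},\sigma(y_{2l}))$. If a $D$-walk used the $l$th added edge and next the $l'$th, then $2l'-1\in R$ and $y_{2l'-1}=y_{2l}$, which is excluded.

The triple $(\sigma,M,R)$ has the same distribution under both laws. Given this triple, with $|R|=r$, a clean $y$ has probability $n^{-L}$ under the first law and
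\[
n^{-(L-r)}\prod_{j=0}^{r-1}\frac{(1-j/t)_+}{n+\alpha+j}\le n^{-L}
\]
under the second. So $1-\|P_n-Q\|$ is at least the probability of a clean outcome under the second law. Each choice of the coordinates outside $R$ has at least $(n-L)_+^r$ clean completions, which gives the first bound. The others follow from $(1-Y)_+^r\ge1-rY$, $\E[r\mid L]=\theta L$, $\E[r(r-1)\mid L]\le\theta^2L^2$ and $\theta/t\le1/n$.
\end{proof}

A \emph{junction} is a vertex whose in-degree and out-degree are both at least two. A \emph{square} is a set of four edges $I\times O$, where $I$ and $O$ are disjoint pairs of vertices. Unless called directed, a cycle is now a cycle of the underlying undirected multigraph, so lengths one and two are allowed. A graph is \emph{regular} for a vertex set $W$ if:
\begin{enumerate}
\item[(a)] every cycle that meets $W$ and has at most four vertices outside $W$ consists of vertices of in-degree and out-degree one, and so is a directed cycle forming a whole component;
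\item[(b)] no directed path of positive length inside $W$ starts at a vertex of in-degree at least two and ends at a vertex of out-degree at least two;
\item[(c)] no edge joins a junction in $W$ to another vertex of $W$.
\end{enumerate}

\begin{lemma}\label{three}
Let $D_1,D_2,D_3$ be disjoint vertex sets of any graph $G$. Suppose that each $H_a=G/D_a$ is regular for the union of the other two sets. Then the number of junctions of $H_1$ in $D_2$ is at most the number of squares of $H_2$.
\end{lemma}

\begin{proof}
We first establish four facts about a graph $H$ that is regular for a disjoint union $W=D\cup E$.

(1) \emph{A junction in $W$ has disjoint in- and out-neighbourhoods, both outside $W$. No two vertices of $W$ have two common in-neighbours outside $W$.} This follows from (c), and from (a) for cycles of lengths one, two and four.

(2) \emph{Suppose that $x\in W$ has $D$-walks from two distinct vertices outside $D$, and $D$-walks to two distinct vertices outside $D$. Then $x$ is a junction.} Neither incoming walk is a terminal segment of the other. Traced backwards from $x$, they therefore separate at a vertex $x_0\in D\cup\{x\}$ of in-degree at least two. Likewise the outgoing walks separate at a vertex $x_1\in D\cup\{x\}$ of out-degree at least two. This gives a directed walk inside $W$ from $x_0$ through $x$ to $x_1$. If the walk repeated a vertex, then by (a) its component would be a directed cycle, contrary to the in-degree of $x_0$. So it is a path, and (b) gives $x_0=x=x_1$.

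(3) \emph{A vertex of $E$ is a junction of $H$ if and only if it is a junction of $H/D$, and it then has the same neighbourhoods in both graphs.} This follows from (1) and (2).

(4) \emph{Let $I\times O$ be a square of $H/D$ with $I,O$ outside $W$. Either it is a square of $H$, or some junction of $H$ in $D$ has both points of $I$ as in-neighbours.} Write $I=\{i,i'\}$ and $O=\{j,j'\}$. Choose four paths $\gamma_{ij},\gamma_{ij'},\gamma_{i'j},\gamma_{i'j'}$ with interiors in $D$ that give the square. If $\gamma_{ij}$ and $\gamma_{i'j'}$ share a vertex, it is a junction in $D$ by (2), and its predecessors on these paths are $i$ and $i'$ by (1).

Suppose instead that these two paths are disjoint. The union of all four paths is connected. If it were a tree, some edge would separate $\gamma_{ij}$ from $\gamma_{i'j'}$, and the other two paths would cross that edge in opposite directions. So the union contains a cycle. If this cycle met $W$, then by (a) it would be directed and equal to the whole union, although no edge of the union enters $i$. So it consists of edges from $I$ to $O$, and it is $I\times O$.

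Now let $k\in D_2$ be a junction of $H_1$. Choose a pair $I$ of its in-neighbours and a pair $O$ of its out-neighbours. By (1), $I\times O$ is a square of $H_1/D_2=H_2/D_1$ avoiding all three sets, and different $k$ give different squares. Suppose it is not a square of $H_2$. By (4), some junction $k'\in D_1$ of $H_2$ has both points of $I$ as in-neighbours. Apply (3) to both sides of $H_1/D_3=H_3/D_1$ and to both sides of $H_2/D_3=H_3/D_2$. It follows that both points of $I$ are in-neighbours of $k$ and of $k'$ in $H_3$. This contradicts (1).
\end{proof}

\begin{lemma}\label{sparse}
Let $\alpha$ and $d$ be bounded. If $\min(t,n)d^2\to\infty$, then $\Delta^\dr_{n,t}\to1$. If $d\to0$ and $\min(t,n)d^2\ge\kappa_0>0$, then $\liminf\Delta^\dr_{n,t}>0$.
\end{lemma}

\begin{proof}
Assume for now that $t/n$ is below a small constant. Let $H=\sigma\vee X$ and $|W|=2t$. By (\ref{ewens}), summing over the part of $F$ supplied by $\sigma$,
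\[
\P(F\subset H)\le(C/n)^{|F|}\qquad\text{for every edge set $F$ with }|F|\le n/2 .
\]
A vertex of in-degree at least two has an incoming edge of $X$, and similarly for out-degree.

A given cycle of length $\ell$ lies in $H$ and touches an edge of $X$ with probability at most $3\ell d(C/n)^\ell$; here that edge may be on or off the cycle. There are at most $4^{a+b}(2t)^an^b$ possible cycles with $a$ vertices in $W$ and $b$ outside. Summing over $a\ge1$ and $b\le4$ shows that (a) fails with probability $O(dt/n)$.

Suppose that (a) holds and (b) fails. Then $X$ has an edge into the start of the offending path and an edge out of its end. Neither is on the path, and they are distinct by (a). This has probability at most $\sum_{\ell\ge1}(2t)^{\ell+1}(C/n)^\ell d^2=O(t^2d^2/n)$.

Suppose that (a) holds and (c) fails. The junction has no loop, so it has distinct incoming and outgoing edges of $X$, one of which may be the offending edge. This has probability $O(t^2(pd+d^2/n))$. Altogether,
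\[
\varepsilon:=\P(H\text{ is not regular for }W)=O(dt/n+t^2d^2/n).
\]

Let $S$ be the number of squares of $H$. A square uses at least two edges of $X$, so $\E S=O(n^4p^2n^{-2})=O(d^2)$. Let $J$ be the number of junctions in a given $t$-subset of $W$. A vertex $k\in W$ is a junction if $X$ has an edge into $k$ from outside $W\cup\{\sigma^{-1}(k)\}$ and an edge from $k$ to outside $W\cup\{\sigma(k)\}$. These events are independent given $\sigma$, so $J$ stochastically dominates $\Bin(t,cd^2)$.

Let $G$ be an exchangeable $(n+t)$-graph whose projected law $Q$ attains $\Delta=\Delta^\dr_{n,t}$. Choose at least $n/t$ disjoint $t$-sets $D_a$ and put $H_a=G/D_a$. Given $G$, accept each index $a$ independently with probability $\min\{1,P_n(H_a)/Q(H_a)\}$. Each index is accepted with probability $1-\Delta$, and for every set $A$ of graphs,
\[
\P(a\text{ is accepted},\ H_a\in A)\le P_n(A).
\]
Let $\pi$ be the probability that $1,2,3$ are all accepted. A union bound gives $\pi\ge1-3\Delta$. The acceptance indicators are exchangeable, so Jensen's inequality for the cube of their average gives $\pi\ge(1-\Delta)^3-3t/n$. Lemma \ref{three} bounds $\pi$ from above, and for every $w\ge0$ we obtain
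\begin{equation}\label{key}
\max\{1-3\Delta,\ (1-\Delta)^3-3t/n\}\le3\varepsilon+\P(J\le w)+\P(S>w).
\end{equation}

In both assertions we may decrease $t$. For the first, put $b=nd^2\to\infty$ and replace $t$ by $\min\{t,\lceil b^{1/3}/d^2\rceil\}$. Then $td^2\to\infty$, $t/n\to0$ and $\varepsilon=O(b^{-1/3})$. With $w=\sqrt{td^2}$, the right side of (\ref{key}) tends to zero, so $\Delta\to1$.

For the second, replace $t$ by $\lfloor\eta/d^2\rfloor$ for a small fixed $\eta>0$, so that $t/n\le\eta/\kappa_0$. With $w=0$, (\ref{key}) gives
\[
1-3\Delta\le C\eta^2/\kappa_0+e^{-c\eta}+o(1).
\]
The right side stays below one when $\eta$ is small enough.
\end{proof}

\begin{lemma}\label{one}
Put $\mu=n^2q$. If $d\to\infty$ and $\mu\to\infty$, then $\Delta^\dr_{n,1}\to1$. If $d$ or $\mu$ has a limit in $(0,\infty)$, then $\liminf\Delta^\dr_{n,1}>0$.
\end{lemma}

\begin{proof}
For a set $A$ of $n$-graphs closed under relabelling, and an $(n+1)$-graph $G$, let $Z_A(G)=\#\{u:G/u\in A\}$. If $G$ is exchangeable with projected law $Q$, then
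\begin{equation}\label{count}
Q(A)=\E Z_A(G)/(n+1).
\end{equation}
Passing to subsequences, we may assume that $\beta$ is bounded or tends to infinity.

\emph{Bounded $\beta$.} Call a vertex heavy if it has at least $2s$ in-neighbours and $2s$ out-neighbours other than itself. Let $A$ consist of the graphs with at least $k$ heavy vertices and no all-ones $s\times s$ submatrix. Suppose that $G/u\in A$, and let $I,O$ be the sets of in- and out-neighbours of $u$ other than $u$. Since $I\times O\subset G/u$, one of these sets has fewer than $s$ elements. By symmetry let it be $O$.

Take a heavy vertex $v\notin O$ of $G/u$. All its in-neighbours in $G/u$ are in-neighbours in $G$, and so are its out-neighbours outside $O$ out-neighbours in $G$. Hence $G/v$ has an all-ones $s\times s$ submatrix. This shows that $Z_A\le n+1-(k-s)$ for every $G$, and so
\[
\Delta^\dr_{n,1}\ge P_n(A)-1+\frac{k-s}{n+1}.
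\]
Under $P_n$ the expected number of all-ones $s\times s$ submatrices is at most $(n^2p^{s-1})^s$.

If $d\to\infty$, take $s=\lceil\sqrt d\,\rceil$. Then $n^2p^{s-1}\to0$. This is clear when $p\le n^{-1/2}$, and otherwise $s\ge n^{1/4}$ while $p$ is bounded away from one. Each vertex is heavy with probability tending to one, so $P_n(A)\to1$ for some $k=(1-o(1))n$.

If $d$ has a positive finite limit, take $s=4$. Split the vertices into two halves. The vertices of the first half have eight edges of $X$ to and eight from the second half independently, each with probability bounded below. So $P_n(A)\to1$ for $k=\lfloor cn\rfloor$. Both assertions follow for bounded $\beta$.

\emph{The case $\beta\to\infty$.} Call a zero entry a hole, and a row or column a line. For $i,j\ne u$, the entry $(i,j)$ is a hole of $G/u$ exactly when it is a hole of $G$ and at least one of $(i,u)$, $(u,j)$ is a hole of $G$.

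Suppose that $\mu\to\infty$. Fix $\eta>0$ and put $s=\lceil\eta\sqrt\mu\,\rceil$. Let $A$ consist of the graphs with at least $\mu/2$ holes and at most $s$ in each line. Under $P_n$ the number of holes is $\Bin(n^2-n,q)$, and some line has more than $s$ holes with probability at most
\[
2n\binom n{s+1}q^{s+1}\le2\mu\,(e\sqrt q/\eta)^s\to0 .
\]
So $P_n(A)\to1$. If $G/u\in A$ and $(i,u)$ is a hole of $G$ with $i\ne u$, then the other holes of row $i$ survive in $G/u$. Row $i$ of $G$ therefore has at most $s+1$ holes. Each row thus accounts in this way for at most $s(s+1)$ pairs consisting of such a vertex $u$ and a hole of $G/u$. The same holds for columns. Hence $Z_A\,\mu/2\le2(n+1)s(s+1)$, and (\ref{count}) gives $Q(A)\le4\eta^2+o(1)$ uniformly in $Q$. Let $\eta\to0$.

Finally suppose that $\mu$ has a positive finite limit. Let $B$ consist of the graphs with two holes in some line, and $A$ of the graphs outside $B$ with at least five holes. Then $P_n(B)\le2n^3q^2\to0$ and $\liminf P_n(A)>0$. If $G/u\in A$, its holes lie in distinct lines, so column $u$ or row $u$ of $G$ has three off-diagonal holes. Say they are $(i_1,u),(i_2,u),(i_3,u)$. Deleting $i_1$ repairs nothing in column $u$, so $G/i_1\in B$; assign $u$ to $i_1$. Row $i_1$ of $G$ has at most two holes, because $G/u\notin B$. So a vertex receives at most two assignments of this kind, and at most two of the transposed kind. Thus $Z_A\le4Z_B$ and $Q(A)\le4Q(B)$. It follows that $5\Delta^\dr_{n,1}\ge P_n(A)-4P_n(B)$.
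\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Write $\Delta=\Delta^\dr_{n,t}$ and $\kappa=\min(t,n)n^2\beta^2$. It suffices to prove the following along every subsequence: $\Lambda\to0$ implies $\Delta\to0$; bounded $\Lambda$ implies $\limsup\Delta<1$; $\Lambda\to\infty$ implies $\Delta\to1$; and $\liminf\Lambda>0$ implies $\liminf\Delta>0$. We pass to further subsequences freely.

For the first two implications, either $n^2/\beta$ or $\kappa$ may be assumed to equal $\Lambda$. The complete graphs form a consistent sequence, so $1-\Delta\ge p^{n^2}\ge e^{-n^2/\beta}$. This settles the case $\Lambda=n^2/\beta$.

Suppose that $\Lambda=\kappa$. For finite $t$, Lemma \ref{upper} and $m\le n^2\beta$ give $\Delta\le\E[rY]\le C(\kappa+\sqrt\kappa)$. Since $(1-Y)^r\ge e^{-2rY}$ when $Y\le1/2$, they also give
\[
1-\Delta\ge e^{-2\E[rY]}-2\E Y\ge e^{-2C(\kappa+\sqrt\kappa)}-O(n\beta+1/n).
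\]
Both bounds extend to $t=\infty$ by taking limits. They settle the case $\kappa\to0$, and the case where $\kappa$ is bounded and $n\beta\to0$. If $\kappa$ is bounded and $n\beta$ is bounded away from zero, then $t$ and $n\beta$ are bounded. In that case $1-\Delta\ge\P(r=0)\ge e^{-2m\theta}\ge e^{-2tn\beta}$ is bounded below.

If $\Lambda\to\infty$, then $\mu\to\infty$. Apply Lemma \ref{sparse} when $d$ is bounded, noting that then $d\sim n\beta$. When $d\to\infty$, apply Lemma \ref{one} and $\Delta\ge\Delta^\dr_{n,1}$. If $\liminf\Lambda>0$, then $\liminf\mu>0$. Apply Lemma \ref{sparse} when $d\to0$, and Lemma \ref{one} when $d$ and $\mu$ have limits in $(0,\infty]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ss}]
As before, we prove four implications, each valid along subsequences.

\emph{Upper bounds.} Suppose that $\beta\ge c/\sqrt n$. Let $Q\in\mathcal E^\sub_{n,\infty}$ have independent entries with mean $p'=p+q/n$, and put $\lambda=q^2/(p'(1-p'))\le2/\beta$. Let $\sigma,\sigma'$ be independent Ewens permutation matrices, with $F$ common edges. Given $\sigma$, entry $e$ of the PGM has mean $p'+q(\sigma_e-1/n)$. Hence
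\[
1+\chi^2:=\sum_G\frac{P_n(G)^2}{Q(G)}=\E\prod_e\big(1+\lambda(\sigma_e-\tfrac1n)(\sigma'_e-\tfrac1n)\big).
\]
The factors are nonnegative, and $\sum_e(\sigma_e-\frac1n)(\sigma'_e-\frac1n)=F-1$. Bound the factors at common edges by $1+\lambda$, and the others using $1+x\le e^x$. This gives
\[
1+\chi^2\le e^{-\lambda}\,\E(1+\lambda')^F,\qquad1+\lambda'=(1+\lambda)e^{2\lambda/n}.
\]
Square (\ref{ewens}) and sum over the edge sets occupying $k$ given rows. The sum of the numerators is found from (\ref{ewens}) with parameter $\alpha^2$, and we obtain
\[
\E\binom Fk=\binom nk\prod_{j=n-k}^{n-1}\frac{j+\alpha^2}{(j+\alpha)^2}
=\frac1{k!}\prod_{j=n-k}^{n-1}\Big(1+\frac{j(\alpha-1)^2}{(j+\alpha)^2}\Big)\le\frac{n^{Ck/n}}{k!}.
\]
For the last step, the logarithm of the product is $O(k/n)$ when $k\le n/2$, and is always $O(\log n)$. Therefore
\[
\log(1+\chi^2)\le\lambda'n^{C/n}-\lambda=O\big((\lambda^2+\lambda\log n)/n\big).
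\]
So $\chi^2$ is bounded, and $P_n(A)^2\le(1+\chi^2)Q(A)$ keeps $\|P_n-Q\|$ away from one. If $\beta\sqrt n\to\infty$, then $\chi^2\to0$ and $\|P_n-Q\|\to0$.

\emph{A statistic.} Now suppose that $\beta\le C/\sqrt n$, and put $h=\lfloor n/2\rfloor$. For $h<j\le2h$ let $Y_j=(G_{ij}-p-q/\nu)_{i\le h}$, and set
\[
U=\sum_{j\ne k}\langle Y_j,Y_k\rangle,\qquad V=\sum_{j\ne k}\langle Y_j,Y_k\rangle^2 .
\]
Under $P_n$, given $\sigma$, the coordinates $Y_j(i)$ are independent, with means $m_{ij}=q(\sigma_{ij}-1/\nu)$ and variances at most $p$. Let $\xi_i$ indicate that $h<\sigma(i)\le2h$. Then
\[
\E[U\mid\sigma]=q^2(h-1)\sum_{i\le h}\Big(\frac h{\nu^2}-\frac{2\xi_i}\nu\Big).
\]
By (\ref{ewens}) the $\xi_i$ have mean $h/\nu$ and are negatively correlated. So $\E U/n\to-1/8$ and $\Var\E[U\mid\sigma]=O(n)$. Given $\sigma$, the rows contribute independently to $U$. Each contribution has variance at most $16hp+2h^2p^2$, since $\sum_j|m_{ij}|\le2$.

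For $j\ne k$, the conditional mean of $\langle Y_j,Y_k\rangle$ is $O(1/n)$. At most two rows have an edge of $\sigma$ in column $j$ or $k$, and none has both. So the conditional variance is at most $h(p+\nu^{-2})^2+2(p+\nu^{-2})$. Consequently $\Var U$ and $\E V$ are both $O(n(1+d)^2)$.

By Chernoff's bound, $\max_j\|Y_j\|^2\le K:=C(d+\log n)$ with probability tending to one. Put $\gamma=K/\sqrt n$, which is bounded, and define
\[
Z=\frac Un+\frac V{\Gamma\gamma n^2}.
\]
Then $\Var(U/n)=O(\gamma^2)$, and the second term has mean $O(\gamma/\Gamma)$. Fix the constant $\Gamma$ so that $\E Z\le-1/9$ for large $n$. Let $\tilde Z$ be the same statistic computed after replacing by zero every $Y_j$ with $\|Y_j\|^2>K$. Under $P_n$ it equals $Z$ with probability tending to one.

\emph{Lower bounds.} Under any $Q\in\mathcal E^\sub_{n,\infty}$, the truncated vectors begin an infinite exchangeable sequence. By de Finetti's theorem their law is a mixture of i.i.d.\ laws. Consider one such law, with mean vector $b$ and second moment matrix $\Sigma$, and let $U,V$ now refer to the truncated vectors. With $\|\cdot\|_F$ the Frobenius norm,
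\[
u:=\E U=h(h-1)\|b\|^2\ge0,\qquad v:=\E V=h(h-1)\|\Sigma\|_F^2 .
\]
For a symmetric kernel $g$ and independent copies $Y,Y'$, Hoeffding's formula \cite{hoeffding} states that
\[
\Var\sum_{j\ne k}g(Y_j,Y_k)=4h(h-1)(h-2)\Var\E[g(Y,Y')\mid Y]+2h(h-1)\Var g(Y,Y').
\]
Since $b^{\top}\Sigma b\le\|b\|^2\|\Sigma\|_F$ and $\langle Y,Y'\rangle^2\le K^2$, it gives $\Var U\le4u\sqrt v+2v$ and $\Var V\le4hK^2v$. Write $z=\E\tilde Z\ge0$. Then $u\le nz$ and $v\le\Gamma\gamma n^2z$, so
\begin{equation}\label{var}
\Var\tilde Z\le C\sqrt\gamma\,(z+z^{3/2}).
\end{equation}

If $\beta\sqrt n\to0$, then $\gamma\to0$ and $\tilde Z\to-1/8$ in probability under $P_n$. By (\ref{var}) and Chebyshev's inequality, $\P(\tilde Z\le-1/10)=O(\sqrt\gamma)$ uniformly over the i.i.d.\ laws, and hence over their mixtures. So $\Delta^\sub_{n,\infty}\to1$.

It remains to show that the distance is bounded away from zero when $\gamma$ is merely bounded. Let $\psi(x)=\max\{-T,\min\{x,T\}\}$ for a constant $T$. Since $Z\ge U/n$, we have $\psi(Z)\le Z+(U/n)^2/T$. Under $P_n$, therefore,
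\[
\E\psi(\tilde Z)\le-1/9+C/T+o(1).
\]
For $z>0$, treating $x\ge z/2$ and $x<z/2$ separately shows that
\[
\psi(x)\ge\min(z,T)\Big(\frac12-\frac{6(x-z)^2}{z^2}\Big).
\]
With (\ref{var}), this gives $\E\psi(\tilde Z)\ge0$ for every i.i.d.\ law with $z\ge z_0$, where $z_0$ does not depend on $T$. When $z<z_0$, the inequality $\psi(x)\ge x-x^2/T$ and (\ref{var}) give $\E\psi(\tilde Z)\ge-C/T$. Hence $2T\Delta^\sub_{n,\infty}\ge1/9-2C/T-o(1)$. Taking $T$ large completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
For (i), choose $N\to\infty$ along a subsequence for which the projection of $P_N$ to $[n]$ converges for every $n$. The limits $Q_n$ are exchangeable and consistent, and Lemma \ref{upper} gives $\|P_n-Q_n\|=O(1/n)$. In the proof of that lemma, an edge of $G/D$ outside $\sigma$ is determined by the first and last added edges of its $D$-walk. So the expected number of edges is at most $n+\E M^2=n+m+m^2$.

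For (ii), the first part of the preceding proof allows $P_n$ to be replaced by the law with independent entries of mean $p+q/n$. The distance is then that between $\Bin(n^2,p+q/n)$ and $\Bin(n^2,p)$. These laws have a monotone likelihood ratio, and their means differ by $nq/(n\sqrt{pq})=\beta^{-1/2}$ standard deviations. The central limit theorem gives the stated limit.
\end{proof}

\end{document}
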